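# MINIMAX OPTIMAL PAGERANK WITHOUT A TRUSTED CURATOR: A DEGREE BARRIER FOR ROW-LEVEL LOCAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a trusted curator, large out-degrees make PageRank accurate under row-level differential privacy. We determine what remains possible when nodes keep their rows and broadcast privatized messages, with unlimited interaction. Fix the privacy budget $\varepsilon$ and damping factor $\beta$, and let $\delta=n^{-2}$. We consider graphs of minimum out-degree at least $m=\lceil n^a\rceil$ in which every node with a private row has PageRank at most $\kappa=n^{-\gamma}$, where $0\le a<\gamma<(1+a)/2$. Nodes with public rows may be heavier. Up to polylogarithmic factors, the minimax entrywise error is

$$\frac1m\exp\left(-2\sqrt{\log\frac1\beta\,\log\frac1{\kappa m}}\right).$$

Thus, at every density exponent $a<1$, no protocol improves by a polynomial factor on the trivial error $1/m$, although a curator attains $\tilde O(\kappa)$. We also determine the minimax error for the total PageRank of publicly specified groups when all rows are private. In the same range it is $n^{-\min\{a,\gamma/2\}+o(1)}$. The lower bounds rest on a new bound on the information that any locally private protocol can carry through a layered random graph.

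## 1 INTRODUCTION

PageRank (Page et al., 1999) scores the nodes of a directed graph by following a random walk. The data behind the scores are naturally distributed, since each entity knows its own outgoing links. Anonymous (2026), which we call the source paper, protects each such row as a whole. Its mechanism uses a degree floor $m$ and a cap $\kappa$ on the mass a node transmits, and is minimax optimal on dense graphs. It requires a curator who sees every row.

**Ranking without a curator.** An entity that wants to hide its row has reason to hide it from the curator too. In the local model it sends only randomized messages. For ordinary histograms the cost is well understood: with $n$ users the error grows from about $1/n$ to about $1/\sqrt n$, and estimating all frequencies costs only a logarithmic factor more than estimating one (Bassily & Smith, 2015).

One might expect the same of PageRank when degrees are large. Nodes can run a noisy power iteration, and each averages away the noise of its $m$ neighbors. For one prescribed score, this does work.

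**A degree barrier.** For the full vector it fails, and so does every other protocol. We construct a layered graph through which only about $m$ nats can pass, even though polynomially more users carry the walk in each layer. PageRank discounts a walk of length $T$ by $\beta^T$. Balancing this discount against the capacity of $T$ layers gives the minimax rate.

### 1.1 Our Contributions

All graph results use the parameter range stated in the abstract.

First, we give a polynomial-time local protocol with $O(\log n)$ rounds. It relays a sketch whose dimension depends on the walk length (Theorem 1).

Second, we prove that it is optimal up to polylogarithmic factors among all fully interactive protocols (Theorem 2). This holds for node scores when some rows are public, and for group scores when none are. The main tool is a capacity bound for a hidden relay (Theorem 3).

Lastly, we show that the barrier also applies when only the top-$k$ set is released, for a suitable growing $k$ (Theorem 4).

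### 1.2 Related works

The source paper is the closest work. We take from it the privacy relation, the minimum-degree class and the role of $\kappa$. Its results concern a curator, as do the edge-level results of Epasto et al. (2022) and Wei et al. (2024).

Local graph privacy has mostly been studied at the edge level. Betzer et al. (2024) estimate walk counts and Katz centrality by repeated clipping and noise addition, a pattern our protocol follows. Eden et al. (2023) and Chen & Peng (2026) study interaction in subgraph counting. Raskhodnikova et al. (2026) introduce local node privacy for undirected graphs, with lower bounds for constantly many rounds. Joseph et al. (2019; 2020) use pointer problems to separate restricted forms of interaction. These works do not give minimax rates for PageRank.

Our sketch is the Count-Sketch of Charikar et al. (2002) with the Hadamard encoding used by Bassily et al. (2017). Interactive lower bounds for independent samples appear in Duchi & Rogers (2019) and Barnes et al. (2020). In our problem the rows are coupled through hidden sets, and users can compute nonlinear functions of one another's messages. To handle this we reveal a random part of each hidden set, an idea from the pinning arguments of Montanari (2008) and Raghavendra & Tan (2012). Our removal of $\delta$ is an interactive analogue of a reduction of Bun et al. (2018). We claim none of these ingredients as new. The contribution is the capacity bound and the resulting rates.

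## 2 PROBLEM SETUP

**PageRank.** For $A\in\{0,1\}^{n\times n}$, let $P$ be the row-normalized transition matrix, with empty rows replaced by uniform ones. Let $\mu_t=(P^\top)^t\mathbf 1/n$. Then

$$\pi=(1-\beta)\sum_{t\ge0}\beta^t\mu_t .$$

**Row-level local privacy.** Each row is designated in advance as public or private. A protocol has finitely many steps, with no bound on their number. At each step the transcript so far determines a speaker, who broadcasts a message depending on its row, its own coins and that transcript. Public coins are allowed, and a node may speak repeatedly.

The protocol is $(\varepsilon,\delta)$-locally private if its transcript $\tau$ satisfies

$$\Pr_A[\tau\in E]\le e^\varepsilon\Pr_{A'}[\tau\in E]+\delta$$

for every event $E$ and all $A,A'$ that differ in one private row. Privacy is required on all graphs.

**Utility class.** Throughout, $\varepsilon>0$, $\beta\in(0,1)$, $a$ and $\gamma$ are fixed, $n$ is sufficiently large, and

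$$\delta=n^{-2},\qquad m=\lceil n^a\rceil,\qquad \kappa=n^{-\gamma},\qquad 0\le a<\gamma<\frac{1+a}2. \tag{1}$$

Accuracy is required on the class $\mathcal G$ of graphs in which every out-degree is at least $m$ and every node with a private row has $\pi_v\le\kappa$. Constants may depend on the fixed parameters. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

**Ranking targets.** Given a public partition of the nodes, the score of a group $B$ is $\pi(B)=\sum_{v\in B}\pi_v$. We consider two problems.

- *Node scores.* Groups are singletons and some rows may be public, as when private users link to public pages. Put $r=m$. Without public rows, all scores would be at most $\kappa$.
- *Group scores.* The partition is arbitrary and every row is private, as when pages are grouped into sites. Put $r=1$.

In both problems, a row of a graph in $\mathcal G$ gives transition probability at most $1/r$ to any group.

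Let $\mathcal E_{\rm node}$ and $\mathcal E_{\rm group}$ be the minimax errors. Each is the infimum of errors with the following property: for every choice of the public data, some private protocol estimates all scores within that error, with probability at least $2/3$, on every graph in $\mathcal G$. We write

$$\lambda=\log n,\qquad \Lambda=\log\frac1\beta,\qquad L=\log\frac{r}{\kappa m^2}.$$

Under (1), either $L\le0$ or $L=\Theta(\lambda)$. The first case occurs only for group scores with $\gamma\le2a$.

## 3 LOCAL PAGERANK: FULL VECTOR

### 3.1 A sketch-and-relay mechanism

A node can compute its own coordinate of $Py$ for any public $y$. Privatizing a $q$-dimensional message multiplies its size by about $\sqrt q$, while averaging $m$ messages divides the noise by $\sqrt m$. One step therefore amplifies the noise by about $\sqrt{q/m}$. Short walks can afford a large sketch. Long walks need only a small one, since they are discounted.

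**Algorithm 1** Local PageRank–Full Vector

1. Set $\alpha=\lambda^{12}\exp(-2\sqrt{\Lambda\max\{L,0\}})$ and $t_{\max}=\lfloor\log(m/\alpha)/\Lambda\rfloor$.
2. For $1\le t\le t_{\max}$, let $q=q_t$ be the power of two in $[m\beta^t/\alpha,\,2m\beta^t/\alpha)$, and put $G_t=\max\{1,\lambda^5\sqrt{q/m}\}$. Run $\lceil30\lambda\rceil$ independent copies of Steps 3–5. All runs proceed in parallel.
3. For each group $B$, publicly draw $f_B\in\{\pm1\}^q$ as a uniform sign times a uniform row of the $q\times q$ Hadamard matrix. Set $y^0_v=f_B$ for $v\in B$.
4. For $s=1,\dots,t$, put $b_s=2\lambda r^{-1/2}G_t^{s-1}$ and $\sigma_s=\lambda^3\sqrt q\,b_s$. Each private node clips the coordinates of $(Py^{s-1})_v$ to $[-b_s,b_s]$, adds $\mathcal N(0,\sigma_s^2I_q)$, and broadcasts the result $y_v^s$. Each public node sets $y^s_v=(Py^{s-1})_v$.
5. Estimate $\mu_t(B)$ by $q^{-1}\langle f_B,\,n^{-1}\sum_vy_v^t\rangle$.
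6. Let $\hat\mu_t(B)$ be the median over the copies, and let $\hat\mu_0(B)=|B|/n$. Output $\tilde\pi(B)=(1-\beta)\sum_{t\le t_{\max}}\beta^t\hat\mu_t(B)$.

### 3.2 Utility analysis

**Lemma 1 (Error at each walk length).** *On every graph in $\mathcal G$, with probability $1-o(1)$, all groups $B$ and all $1\le t\le t_{\max}$ satisfy*

$$\beta^t|\hat\mu_t(B)-\mu_t(B)|\le\frac{4\alpha}m+\lambda^6G_t^{\,t}\sqrt{\kappa/r}.$$

**Theorem 1 (Privacy and utility).** *Algorithm 1 is $(\varepsilon,n^{-2})$-locally private. On every graph in $\mathcal G$, with probability $1-o(1)$,*

$$\max_B|\tilde\pi(B)-\pi(B)|=\begin{cases}\tilde O\big(m^{-1}e^{-2\sqrt{\Lambda L}}\big),&L>0,\\[2pt] \tilde O(\sqrt\kappa),&L\le0.\end{cases}$$

### 3.3 Lower bounds and matching

**Theorem 2 (Minimax rates).** *Under (1),*

$$\mathcal E_{\rm node}=\tilde\Theta\left(\frac1m\,e^{-2\sqrt{\Lambda\log(1/(\kappa m))}}\right),\qquad
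\mathcal E_{\rm group}=\begin{cases}\tilde\Theta\left(\dfrac1m\,e^{-2\sqrt{\Lambda\log(1/(\kappa m^2))}}\right),&2a<\gamma,\\[8pt] \tilde\Theta(\sqrt\kappa),&2a\ge\gamma.\end{cases}$$

The probability of a transcript prefix is a product of a public factor and one factor $F_v(A_v;\tau)$ for each private node. Call a protocol *$R$-bounded* if $F_v(x;\tau)\le RF_v(x';\tau)$ for all private $v$, all rows $x,x'$ and all possible prefixes. Appendix A.3 shows that it suffices to treat such protocols, with $R$ constant.

A *hidden relay* has a known set $S_0$ of $K$ sources and $T$ further layers. Each of these layers consists of $K$ blocks of $N$ nodes. One uniformly random node of each block is a *member*, and $S_t$ is the set of members in layer $t$. These choices are independent of each other and of a secret $\theta$. The sources are the members of layer $0$. Given the members and $\theta$, the rows are independent:

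- A member of layer $t<T$ links to a uniform $m$-subset of $S_{t+1}$.
- A member of layer $T$ draws its row from a law $\nu_\theta$.
- Non-members hold a fixed row $x_0$. Nodes outside the relay also hold fixed rows.

All rows in the relay are private.

**Theorem 3 (Capacity of a hidden relay).** *For every $R$ there is $C$ such that the following holds. Let $T\ge1$, $1\le r\le m$, $K\ge m^2/r$ and $N\ge e^{CT}K/m$. Suppose that one row $X\sim\nu_\theta$ satisfies $I(\theta;X)\le r$. Then every $R$-bounded protocol satisfies*

$$I(\theta;\tau)\le CT^2\,m\left(\frac{Kr}{m^2}\right)^{1/(T+2)}.$$

The proof reveals $M_t$ random members of layer $t$ to an observer, but not to the protocol. Let $\Gamma_t$ be the information that their messages give this observer. A typical further member adds at most $\Gamma_t/M_t$. The observer's uncertainty relevant to one row of the preceding layer is therefore about $m\Gamma_t/M_t$. A square-root inequality for private messages then gives, up to error terms,

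$$\Gamma_{t-1}\lesssim\sqrt{(M_{t-1}/M_t)\,m\,\Gamma_t}.$$

If the $M_t$ have common ratio $g$, this recursion has fixed point $gm$.

### 3.4 What causes the barrier

Suppose $a>0$ and $L>0$. Each of the following changes improves the error by a polynomial factor.

*A curator.* Apply the source paper's mass cap to the private nodes only. This query is unbiased on $\mathcal G$. The argument of its Appendix A.1 gives $\ell_1$ sensitivity $2\beta\kappa/(1-\beta)$, so Laplace noise gives error $\tilde O(\kappa)$.

*One prescribed score.* Take $q=1$, let $y^0$ be the indicator of the group, and use $O(\lambda)$ walk lengths. Then $G_t=1$ and there is no sketching error. The proof of Lemma 1 gives error $\tilde O(\sqrt{\kappa/r})=\tilde O(m^{-1}e^{-L/2})$.

*Edge-level privacy.* Floor the degrees at $m$ and clip incoming messages to $[-2,2]$ before averaging. One edge then moves an average by at most $4\sqrt q/m$ in Euclidean norm, so $\sigma_s=2\lambda^3\sqrt q/m$ suffices. For $q\asymp m^2/\lambda^{12}$, no message is clipped with high probability. The same proof gives error $\tilde O(m^{-2}+\sqrt\kappa/m)$.

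## 4 LOCAL PAGERANK: TOP $k$

### 4.1 Mechanism and utility

Let $\mathrm{Gap}_k$ be the difference between the $k$th and $(k+1)$th largest scores. Sorting the output of Algorithm 1 costs no further privacy. With probability $1-o(1)$, it recovers the top-$k$ set simultaneously for every $k$ whose gap exceeds twice the error in Theorem 1.

### 4.2 Lower bounds and matching

**Theorem 4 (Necessary gap).** *Assume (1) and $L>0$. In either problem there are public data and an integer $k=m\,n^{o(1)}$ such that every $(\varepsilon,n^{-2})$-locally private protocol fails to output the top-$k$ set, with probability $1-o(1)$, on some loop-free graph in $\mathcal G$ with*

$$\mathrm{Gap}_k\ge\frac{c}{\lambda^3m}\,e^{-2\sqrt{\Lambda L}}.$$

*Here $c>0$ is a constant.*

The necessary and sufficient gaps thus match up to polylogarithmic factors in the worst case over $k$. We make no optimality claim for fixed $k$.

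## 5 CONCLUSION AND DISCUSSION

Under (1), we have determined the minimax entrywise error of row-level locally private PageRank up to polylogarithmic factors. When $L>0$, the minimum degree fixes the polynomial order of the error. Decreasing $\kappa$ within this range helps only by a subpolynomial factor, however much the users interact.

The condition $\gamma<(1+a)/2$ is used only in the lower bound, to hide the members of the relay among the other nodes. We do not know the rate for smaller $\kappa$. The optimal gap for fixed $k$ and the dependence on $\varepsilon$ are also left open.

## A PROOFS

### A.1 Proof of Lemma 1

Consider a run without clipping, and let $\xi^s$ be its noise in round $s$, which is zero at public nodes. Then

$$y^s=P^sy^0+\sum_{j\le s}P^{s-j}\xi^j .$$

For $s\ge1$, each row of $P^s$ gives mass at most $1/r$ to a group. Hoeffding's inequality over the group signs bounds every entry of $P^sy^0$ by $\lambda/\sqrt r=b_1/2$, except with probability $n^{-\omega(1)}$.

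Each row of $P^s$ also has squared Euclidean norm at most $1/m$. The noise in an entry of $Py^s$ is therefore Gaussian with variance at most $s\sigma_s^2/m$. Since $s=O(\lambda)$, its magnitude is at most

$$\lambda\sqrt{s/m}\,\sigma_s=\lambda^4\sqrt{sq/m}\,b_s\le b_{s+1}/2,$$

except with probability $n^{-\omega(1)}$. By a union bound, all runs agree with their unclipped versions with probability $1-o(1)$.

Distinct Hadamard rows are orthogonal. The noiseless estimate in Step 5 thus differs from $\mu_t(B)$ by at most the $\mu_t$-mass of the other groups that drew the same row. This mass has mean at most $1/q$, so it is at most $4/q$ with probability at least $3/4$. By Hoeffding's inequality, that bound holds in a majority of the copies except with probability $n^{-3}$.

For private $v$ we have $\mu_j(v)\le\beta^{-j}\kappa/(1-\beta)$. The Gaussian part of the estimate has variance

$$\frac1q\sum_{s\le t}\sigma_s^2\sum_{v\text{ private}}\mu_{t-s}(v)^2\le\frac{t\lambda^6b_t^2\beta^{-t}\kappa}{1-\beta}.$$

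With probability $1-o(1)$, all these Gaussian errors are within $\lambda$ standard deviations. Multiplying by $\beta^t$ and using $\beta^t/q_t\le\alpha/m$ gives the claim. ∎

### A.2 Proof of Theorem 1

We use three facts from Bun & Steinke (2016). A Gaussian release with sensitivity $\Delta$ and scale $\sigma$ is $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Given the past, a message depends only on its sender's row and has sensitivity at most $2b_s\sqrt q$, on every graph. A node sends at most $\lambda^4$ messages. The transcript is therefore $2\lambda^{-2}$-zCDP, hence $(O(\lambda^{-1/2}),n^{-2})$-DP.

The omitted walk lengths contribute at most $\beta^{t_{\max}+1}\le\alpha/m$. If $L\le0$, then $G_t=1$, $r=1$ and $1/m\le\sqrt\kappa$, so Lemma 1 gives the result.

If $L>0$, put $D=2\sqrt{\Lambda L}-\log\lambda$. The choice of $q_t$ gives $\log G_t\le\max\{0,(D-\Lambda t)/2\}$. Hence

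$$t\log G_t\le\frac{D^2}{8\Lambda}=\frac L2-\Omega(\sqrt L\log\lambda).$$

Since $\sqrt{\kappa/r}=e^{-L/2}/m$, the second term in Lemma 1 is at most $\alpha/m$. Summing over $t$ gives error $O(\lambda\alpha/m)$. ∎

### A.3 Bounded protocols

Fix a reference row $x_0$. At a given step, let $p_x$ be the law of the next message given the transcript, when the speaker holds $x$. Put $p_0=p_{x_0}$. For continuous messages, read sums as integrals of densities.

**Lemma 2.** *Every $(\varepsilon,\delta)$-locally private protocol has a $4e^{4\varepsilon}$-bounded modification whose transcript is within total variation distance $O(n\delta)$ of the original on every graph.*

*Proof.* A private node $v$ holding $x$ tracks the original ratio $F_v(x;\tau)/F_v(x_0;\tau)$. Call a message *bad* if it would take this ratio outside $[e^{-2\varepsilon},e^{2\varepsilon}]$. Let $\eta$ and $\eta_0$ be the probabilities of a bad message under $p_x$ and $p_0$.

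If the node's running sum of $\eta+\eta_0$, including this step, exceeds $1/2$, the node retires. Otherwise it sends each good message $y$ with probability $p_x(y)(1-\eta_0)/(1-\eta)$. It sends each bad message $y$ with probability $p_0(y)$, and retires if it does so. A retired node always uses $p_0$.

The new ratio is the last in-range original ratio times a product $\prod(1-\eta_0)/(1-\eta)\in[1/2,2]$. This proves boundedness.

Let $\mathbb P$ be the original transcript law, and let $\mathbb P_0$ be that law with $v$'s row replaced by $x_0$. Let $E_+$ be the event that the ratio first leaves the interval upward. Then

$$e^{2\varepsilon}\mathbb P_0(E_+)\le\mathbb P(E_+)\le e^\varepsilon\mathbb P_0(E_+)+\delta,$$

so both probabilities are $O(\delta)$. Downward exit is symmetric. Let $E$ be the event of any exit. Summing over $v$'s steps through its first exit gives

$$\mathbb E\sum\eta=\mathbb P(E),\qquad \mathbb E\sum\eta_0\le e^{2\varepsilon}\mathbb P_0(E).$$

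Before retirement, the two protocols can be coupled to send the same good message with probability at least $1-\eta-\eta_0$. Markov's inequality bounds the probability that the running sum exceeds $1/2$ by $O(\delta)$. A union bound over the nodes completes the proof. ∎

Now fix an $R$-bounded protocol, and let $C$ denote constants depending only on $R$. At each step use the Hilbert norm $\|f\|^2=\sum_yf(y)^2/p_0(y)$. Every mixture of the laws $p_x$ lies between $R^{-2}p_0$ and $R^2p_0$. Comparison with the Hellinger and $\chi^2$ divergences gives, for such mixtures,

$$\frac{\|p-p'\|^2}{4R^2}\le \mathrm{KL}(p\|p')\le R^2\|p-p'\|^2,\qquad \mathrm{KL}(p\|p_0)\le\|p-p_0\|^2. \tag{2}$$

For any fixed graph, prefix, private node $v$ and row $x$,

$$\mathbb E\Big[\sum_{\text{later steps of }v}\|p_x-p_0\|^2\ \Big|\ \text{prefix}\Big]\le C. \tag{3}$$

Indeed, suppose first that $v$ holds $x$. The expected sum of $\mathrm{KL}(p_x\|p_0)$ is the divergence between the continuations under $x$ and $x_0$, which is at most $2\log R$. Now apply (2). Giving $v$ any other row changes the law of the continuation by a factor of at most $R^2$.

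### A.4 Proof of Theorem 3

**Notation.** Put $g=(Kr/m^2)^{1/(T+2)}\ge1$ and $M_t=\lceil Kg^{-t}\rceil$. Then

$$M_0=K,\qquad M_{t-1}\le2gM_t,\qquad M_T\le2g^2m^2/r .$$

In each layer $t\ge1$, choose $M_t$ blocks uniformly, independently of everything else. Call these blocks and their members *revealed*, and the other blocks *hidden*. All sources are revealed. Let $U$ list the revealed members. The protocol does not see $U$.

Write $D_t=(S_{t+1},\dots,S_T,\theta)$ and $H=D_0$. The row law $\nu_t$ of a member of layer $t$ is determined by $D_t$. At a given step, let $v$ be the speaker, $y$ its message, and $\mathcal F$ the pair consisting of $U$ and the preceding transcript. Let $\bar p$ be the law of $y$ given $\mathcal F$.

The likelihood of the transcript factorizes, so the rows remain independent given $(H,\mathcal F)$. Under this conditioning, a non-member in the relay has message law $p_0$. A member with row law $\nu$ has message law

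$$p_\nu=\frac{\sum_x\nu(x)F(x)p_x}{\sum_x\nu(x)F(x)},$$

where $F$ is its current likelihood factor, rescaled to take values in $[1,R]$. Public coins, and messages from nodes whose rows are determined by $\mathcal F$, contribute no information below.

Let $\sum_{\mathrm{rev}(t)}$ denote the sum over steps whose speaker is a revealed member of layer $t$. Let $\sum_{\mathrm{hid}(t)}$ denote the sum over steps whose speaker lies in a hidden block of layer $t$. Both conditions are $\mathcal F$-measurable, and their indicators are understood to be inside the expectations. For a speaker in layer $t$, put $u=\Pr(v\in S_t\mid\mathcal F,D_t)$. Define

$$\Gamma_t=\sum_{\mathrm{rev}(t)}I(H;y\mid\mathcal F),\qquad W_t=\sum_{\mathrm{hid}(t)}\mathbb E\,u^2\|p_\nu-p_0\|^2,\qquad \Xi=\sum_{t=0}^T(\Gamma_t+W_t).$$

These are finite by (2) and (3), and $W_0=0$. Also let $J_t$ be the sum of $I(S_t;y\mid\mathcal F,D_t)$ over steps whose speaker lies in a layer before $t$.

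At a hidden step of layer $t$, the law of $y$ given $(\mathcal F,D_t)$ is $p_0+u(p_\nu-p_0)$. By (2) and Jensen's inequality,

$$\sum_{\mathrm{hid}(t)}I(D_t;y\mid\mathcal F)\le W_t,\qquad\sum_{\mathrm{hid}(t)}\mathbb E\|\bar p-p_0\|^2\le W_t. \tag{4}$$

Every $D_j$ determines $\theta$, and it determines $(S_t,D_t)$ when $j<t$. The chain rule therefore gives

$$I(\theta;\tau)\le I(\theta;\tau\mid U)\le\Xi,\qquad J_t\le\sum_{j<t}(\Gamma_j+W_j). \tag{5}$$

**Step 1: a square-root inequality.** Let $X\sim\nu_t$ be a fresh row, independent of everything else given $H$. Put $\Delta_t=\sum_{\mathrm{rev}(t)}I(X;y\mid\mathcal F)$. We claim that

$$\Gamma_t\le C\sqrt{M_t\Delta_t}\qquad(0\le t\le T). \tag{6}$$

At a revealed step, work conditionally on $\mathcal F$ and set

$$p_*=\frac{\mathbb E[F(X)p_X]}{\mathbb E[F(X)]},\qquad\psi(X)=F(X)(p_X-p_*).$$

Then $\mathbb E\psi(X)=0$ and $\mathbb E\|\psi(X)\|^2\le C\,\mathbb E\|p_X-p_0\|^2$. Moreover,

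$$\mathbb E[\psi(X)\mid H]=\mathbb E[F(X)\mid H]\,(p_\nu-p_*),$$

and the scalar factor is at least one. Let $\hat p=\mathbb E[p_\nu\mid X]$, which is the law of $y$ given $X$. It follows that

$$\mathbb E\|p_\nu-p_*\|^2\le\mathbb E\langle\psi(X),p_\nu-p_*\rangle=\mathbb E\langle\psi(X),\hat p-\bar p\rangle .$$

By (2),

$$I(H;y)\le\mathbb E\,\mathrm{KL}(p_\nu\|p_*)\le C\,\mathbb E\|p_\nu-p_*\|^2,\qquad \mathbb E\|\hat p-\bar p\|^2\le C\,I(X;y).$$

Average over $\mathcal F$, sum over steps, and apply Cauchy–Schwarz:

$$\Gamma_t\le C\Big(\sum_{\mathrm{rev}(t)}\mathbb E\|p_X-p_0\|^2\Big)^{1/2}\Delta_t^{1/2}.$$

Condition on $H$, $U$, $X$ and the graph, and apply (3) to each of the $M_t$ revealed members. This proves (6).

In the last layer, data processing gives $\Delta_T\le I(X;\tau,U)\le I(X;\theta)\le r$.

**Step 2: passing between layers.** We claim that

$$\Delta_{t-1}\le\frac m{M_t}\Gamma_t+\frac mK(J_t+W_t)\qquad(1\le t\le T). \tag{7}$$

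Here the fresh row $X\sim\nu_{t-1}$ consists of the members of $m$ uniformly chosen blocks of layer $t$. We bound $I(X;\tau\mid U)$ in both directions. The common leading term will be

$$Y=\sum_{\mathrm{hid}(t)}\mathbb E\big[\mathbf 1_{v\in S_t}\mathrm{KL}(p_\nu\|p_0)\big].$$

Let $w_i$ be the member of block $i$. Given $(U,D_t)$, the $w_i$ are independent. Under this conditioning, every fixed index set $\mathcal I$ therefore satisfies

$$I(w_{\mathcal I};\tau)\le\sum_{i\in\mathcal I}I(w_i;\tau\mid w_1,\dots,w_{i-1}).$$

The blocks of $X$ are chosen independently of $(H,U,\tau)$, each with probability $m/K$. Also, $X$ is independent of $D_t$ given $U$. Hence

$$I(X;\tau\mid U)\le I(X;\tau\mid U,D_t)\le\frac mKI(S_t;\tau\mid U,D_t)\le\frac mK(Y+J_t). \tag{8}$$

In the last inequality, hidden steps of layer $t$ contribute at most $Y$, earlier layers contribute $J_t$, and all other steps contribute zero.

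In the other direction, the chain rule gives

$$I(X;\tau\mid U)\ge\Delta_{t-1}+\sum_{\mathrm{hid}(t)}I(X;y\mid\mathcal F). \tag{9}$$

At a hidden step of layer $t$, let $\hat p$ be the law of $y$ given $(\mathcal F,X)$. On the event $v\in X$ it equals $\mathbb E[p_\nu\mid\mathcal F,X]$. Therefore

$$I(X;y\mid\mathcal F)\ge\mathbb E\,\mathbf 1_{v\in X}\mathrm{KL}(\hat p\|\bar p)=\mathbb E\,\mathbf 1_{v\in X}\big[\mathrm{KL}(p_\nu\|\bar p)-\mathrm{KL}(p_\nu\|\hat p)\big].$$

The inequality $\log z\le z-1$ gives

$$\mathrm{KL}(p_\nu\|\bar p)\ge \mathrm{KL}(p_\nu\|p_0)-\langle p_\nu-p_0,\bar p-p_0\rangle .$$

We also have $\Pr(v\in X\mid H,\mathcal F)=(m/K)\mathbf 1_{v\in S_t}$ and $\mathbb E[\mathbf 1_{v\in S_t}(p_\nu-p_0)\mid\mathcal F]=\bar p-p_0$. Together with (4), these imply

$$\sum_{\mathrm{hid}(t)}I(X;y\mid\mathcal F)\ge\frac mK(Y-W_t)-\sum_{\mathrm{hid}(t)}\mathbb E\,\mathbf 1_{v\in X}\mathrm{KL}(p_\nu\|\hat p). \tag{10}$$

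It remains to bound the last sum. For a set $\mathcal I$ of blocks of layer $t$ and $i\in\mathcal I$, let $\ell(\mathcal I,i)$ be the expected sum of $\mathrm{KL}(p_\nu\|p^{\mathcal I})$ over the steps of $w_i$. Here $p^{\mathcal I}$ is the conditional mean of $p_\nu$ given the preceding transcript, $w_{\mathcal I}$, and the revealed members of the other layers.

The conditional mean minimizes expected divergence, so $\ell(\mathcal I,i)$ does not increase as $\mathcal I$ grows. Its average over a uniform $M_t$-set $\mathcal I$ and a uniform $i\in\mathcal I$ is exactly $\Gamma_t/M_t$.

Let $\mathcal I$ be the revealed blocks and $\mathcal I'$ the blocks of $X$. The last sum in (10) is

$$\mathbb E\sum_{i\in\mathcal I'\setminus\mathcal I}\ell(\mathcal I\cup\mathcal I',i)\le\mathbb E\sum_{i\in\mathcal I'\setminus\mathcal I}\ell\big((\mathcal I\setminus\{i'\})\cup\{i\},i\big)\le\frac m{M_t}\Gamma_t,$$

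where $i'$ is uniform in $\mathcal I$. The final inequality holds because, for uniform $i\notin\mathcal I$, the displayed arguments form a uniform $M_t$-set with a uniform marked element.

Combining (8)–(10) cancels $Y$ and proves (7).

**Step 3: hidden members stay hidden.** We claim that, for every $z>1$,

$$W_t\le C_1\Big(\frac{Ke^z}N+\frac{J_t}{z-1}\Big), \tag{11}$$

where $C_1$ depends only on $R$.

Put $\zeta=R^2e^z/N$. *Flag* a node in a hidden block of layer $t$ when its membership probability, given $(U,D_t)$ and the transcript so far, first exceeds $\zeta$. Let $Z$ be the set of nodes ever flagged. Optional stopping gives

$$\zeta\,\mathbb E|Z|\le\mathbb E|Z\cap S_t| .$$

Let $\mathbb P$ be the law of $(U,D_t,S_t,\tau)$. Define $\mathbb Q$ by the same prior and the same step laws, except that speakers in layers before $t$ use their $\mathbb P$-law given $(\mathcal F,D_t)$ alone. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=J_t$.

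Under $\mathbb Q$, the likelihood depends on $S_t$ only through speakers in layer $t$. Making $v$ a member multiplies it by

$$\frac{\sum_x\nu_t(x)F_v(x;\tau)}{F_v(x_0;\tau)}\in[R^{-1},R].$$

Thus, under $\mathbb Q$ and given $(U,D_t,\tau)$, the members of the hidden blocks are independent, and each node has membership probability at most $R^2/N$. The set $Z$ is fixed by this conditioning. Consequently

$$\mathbb E_{\mathbb Q}\exp\big(z|Z\cap S_t|-\zeta|Z|\big)\le1 .$$

The variational inequality $\mathbb E_{\mathbb P}f\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ now yields

$$(z-1)\,\mathbb E|Z\cap S_t|\le J_t.$$

Since $p_\nu$ is determined by $(\mathcal F,D_t)$,

$$W_t=\sum_{\mathrm{hid}(t)}\mathbb E\,\mathbf 1_{v\in S_t}\,u\,\|p_\nu-p_0\|^2 .$$

By convexity, $\|p_\nu-p_0\|^2\le R\sum_x\nu(x)\|p_x-p_0\|^2$. Steps before the speaker is flagged have $u\le\zeta$, so by (3) they contribute at most $C\zeta K$. Applying (3) from each member's flagging time bounds the remaining steps by $C\,\mathbb E|Z\cap S_t|$. This proves (11).

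**Step 4: solving the recursion.** Take $z=2C_1T+1$. If the constant in the hypothesis on $N$ is large enough, (5) and (11) give

$$W_t\le m+\frac{\Xi}{2T}.$$

Put $\Gamma=\max\{m,\Gamma_0,\dots,\Gamma_T\}$. Summing gives $\Xi\le(T+1)\Gamma+Tm+\Xi/2$, so $\Xi\le6T\Gamma$.

Since $J_t+W_t\le\Xi$ and $M_t\le K$, inequality (7) gives $\Delta_{t-1}\le7Tm\Gamma/M_t$. By (6),

$$\Gamma_{t-1}\le C\sqrt{gTm\Gamma}\quad(1\le t\le T),\qquad\Gamma_T\le C\sqrt{M_Tr}\le Cgm .$$

Hence $\Gamma\le CgTm$. By (5), $I(\theta;\tau)\le\Xi\le CT^2gm$. ∎

### A.5 Proof of Theorem 4

By Lemma 2 we may assume that the protocol is $R$-bounded, at a cost of $o(1)$ in success probability. Set

$$T=\big\lceil\sqrt{L/\Lambda}\big\rceil,\qquad K=\Big\lceil\frac{(2\lambda)^{T+1}}\kappa\Big\rceil,\qquad N=\Big\lfloor\frac n{4TK}\Big\rfloor,$$

$$g=\Big(\frac{Kr}{m^2}\Big)^{1/(T+2)},\qquad k=\lceil\lambda^2gm\rceil .$$

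Then $T=\Theta(\sqrt\lambda)$, $K=n^{\gamma+o(1)}$ and $g=O(\lambda e^{\sqrt{\Lambda L}})$. We have $K\ge m^2/r$ because $L>0$, and $N\ge e^{CT}K/m$ because $2\gamma<1+a$.

**The graph.** Take a hidden relay and add three kinds of nodes.

- There are $\lfloor n/4\rfloor$ *feeders*, each linking to every source.
- There are $2k$ *target groups* $B_j^\pm$, $j\in[k]$. For node scores they are single nodes with public rows. For group scores they contain $\lceil K/k\rceil$ private nodes each, which exceeds $m$ because $\gamma>2a$.
- The remaining nodes, at least $n/4$ of them, are *sinks*. Each links to all other sinks.

The row $x_0$ links to all sinks and is also the row of every target node. All nodes outside the target groups are private and form singleton groups.

Let $\theta$ be uniform on $\{+,-\}^k$. A row from $\nu_\theta$ chooses $r$ distinct indices $j\in[k]$ uniformly. For each, it links to a uniform $(m/r)$-subset of $B_j^{\theta_j}$. Such a row reveals $r$ signs, so $I(\theta;X)=r\log2\le r$. The graph is loop-free and has minimum out-degree at least $m$.

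**Membership in $\mathcal G$.** Feeders and non-members have score $(1-\beta)/n$. By symmetry, each sink has score at most $4/n$ and each source at most $1/K$.

The in-degree of a member of a later layer, or of a private target node, is binomial with mean at most $m$. With probability $1-o(1)$, all these in-degrees are at most $m\lambda$. The equation

$$\pi_v=\frac{1-\beta}n+\frac\beta m\sum_{w\to v}\pi_w$$

then bounds the scores in layer $t$ by $(2\lambda)^t/K$. It bounds private target scores by $(2\lambda)^{T+1}/K\le\kappa$. Thus $A\in\mathcal G$ with probability $1-o(1)$.

**The gap.** The feeders ensure $\pi(S_T)\ge\beta^{T+1}(1-\beta)/5$. Condition on everything except the rows of $S_T$, and suppose the score bounds for $S_T$ hold. Then

$$\pi(B_j^{\theta_j})-\pi(B_j^{-\theta_j})=\frac\beta r\sum_{w\in S_T}\pi_w\,\mathbf 1\{w\text{ chooses }j\}.$$

The summands are independent and at most $\kappa/r=e^{-L}/m^2$. Their sum has mean at least

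$$\rho=\frac{\beta^{T+2}(1-\beta)}{5k}=\Omega\Big(\frac{e^{-2\sqrt{\Lambda L}}}{\lambda^3m}\Big).$$

Since $\rho r/\kappa=n^{\Omega(1)}$, Chernoff's bound shows that all $k$ differences are at least $\rho/2$ with probability $1-o(1)$.

The groups $B_j^{-\theta_j}$ all have the same score. Every non-target group has score at most $\kappa\le e^{-L}/m=o(\rho)$. The top-$k$ set is therefore $\{B_j^{\theta_j}:j\in[k]\}$, and $\mathrm{Gap}_k\ge\rho/3$.

**Failure of recovery.** This top-$k$ set determines $\theta$. Theorem 3 gives

$$I(\theta;\tau)\le CT^2gm=O(k/\lambda).$$

By Fano's inequality, the probability of recovering $\theta$ is $o(1)$. The graph lies in $\mathcal G$ and has the stated top-$k$ set and gap with probability $1-o(1)$. On some such graph, the success probability is therefore $o(1)$. ∎

### A.6 Proof of Theorem 2

The upper bounds are Theorem 1. When $L>0$, estimating all scores to within less than half the gap recovers the top-$k$ set. Theorem 4 thus gives the lower bounds.

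It remains to treat group scores with $2a\ge\gamma$. We use the standard obstruction to locally private summation (Beimel et al., 2008; Chan et al., 2012). Keep the feeders and sinks of Appendix A.5, use $K=\lceil1/\kappa\rceil\ge m$ sources, and omit the later layers. Take two target groups of size $\lfloor n/8\rfloor$, whose nodes link to all sinks. Each source links to all nodes of one target group, chosen by an independent fair coin.

Every such graph lies in $\mathcal G$. The score of the first group is an affine function of the number of sources choosing it, with slope $\Omega(1/K)$.

By Lemma 2, assume the protocol is $R$-bounded. Given its transcript, the choices are independent, with probabilities in $[1/(1+R),R/(1+R)]$. By the Berry–Esseen theorem, their sum lies in any interval of length $c\sqrt K$ with probability at most $1/2$, for a small constant $c>0$. Hence $\mathcal E_{\rm group}=\Omega(K^{-1/2})=\Omega(\sqrt\kappa)$. ∎
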